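\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{times}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}^2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal sub-Gaussian variance proxy for 3-mass distributions:\\ a short proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the description, due to Atouani, Marchal and Arbel, of the optimal sub-Gaussian variance proxy of a distribution with three equally spaced atoms. A reflection reduces the problem to a half-line, on which the function to be maximized has at most one critical point. This one argument covers the symmetric case and both asymmetric regimes. One clause of the original asymmetric statement is false, and we give a counterexample and prove the corrected clause. The argument also yields an explicit necessary and sufficient condition for the closed-form expression of the proxy, which answers a question of Schlemm.
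\end{abstract}

\section{Introduction}\label{sec:intro}

Sub-Gaussian random variables go back to \citet{kahane} and \citet{bk}. They are a basic source of concentration inequalities \citep{blm}, and the constants in these inequalities are governed by the following quantity.

\begin{definition}[Variance proxy]
Let $Y$ have mean $\mu$. A number $s>0$ is a \emph{variance proxy} of $Y$ if $\E[e^{\lambda(Y-\mu)}]\le e^{s\lambda^2/2}$ for every $\lambda\in\R$. The infimum $\sopt$ of these numbers is the \emph{optimal variance proxy}. We call $Y$ \emph{strictly sub-Gaussian} if $\sopt=\Var[Y]$.
\end{definition}

The optimal proxy has been determined for several continuous families \citep{ma,amn,bma}. On the discrete side, the inequality of \citet{ks}, proved in \citet{berend}, shows that the law with masses $p_1\ne p_2$ at $-1$ and $1$ has optimal proxy
\begin{equation}\label{eq:s0}
s_0:=\frac{2(p_2-p_1)}{\ln(p_2/p_1)}.
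\end{equation}
When $p_1=p_2=p$, we give $s_0$ its limiting value $2p$. Now allow a third mass $p_3$ at $0$. \citet{schlemm} showed that \eqref{eq:s0} remains a variance proxy for certain sums of two Bernoulli variables, and asked for the exact range of validity. \citet{ama}, abbreviated AMA below, considered all laws on $\{-1,0,1\}$. They obtained $\sopt=s_0$ for $p_3\le4\sqrt{p_1p_2}$, and otherwise described $\sopt$ through a root of a transcendental equation. Their proof follows the local minima of a family of functions as the candidate proxy varies. It relies on several auxiliary results about zeros of second derivatives, and on a separate study of variations for each regime.

\paragraph{Contributions and outline.}
We work with a single function $h$ that does not involve the candidate proxy. Section~\ref{sec:charac} introduces it, recovers the general characterization of AMA (their Theorem~2.2), and states our only lemma. Section~\ref{sec:three} combines this lemma with a reflection identity to treat all equally spaced 3-mass laws at once (Theorem~\ref{thm:main}). Theorems~3.1 and~3.2 of AMA and the first clause of their Theorem~3.5 follow directly. The second clause of that theorem is false as stated (Remark~\ref{rem:counter}), and Corollary~\ref{cor:large} corrects it. Section~\ref{sec:uniform} covers the remaining theorem of AMA, on the discrete uniform law. The proofs are in the appendices and use no result of AMA.

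Several ingredients come from earlier work. Maximizing $h$ is the method of \citet{ks} and \citet{amn}. Lemma~\ref{lem:one} is a version, on an interval, of the convexity argument that \citet{schlemm} applies to $\lambda^3h'(\lambda)$. The sign of the third derivative in \eqref{eq:third} is found in \citet[Theorem~3.5]{eot}. Comparing a symmetric function with a parabola that has the same axis is an idea used by \citet{jj}, \citet{dl} and \citet[Lemma~2.3]{bma}. What we add is the reduction \eqref{eq:reduction} to a half-line and the endpoint identity in \eqref{eq:endpoint}. Both remain valid when that parabola is not an upper bound, which is why the regimes no longer need separate treatment.

\section{Characterization of the optimal variance proxy}\label{sec:charac}

Let $Y$ have mean $\mu$, and suppose that $M(\lambda):=\ln\E[e^{\lambda(Y-\mu)}]$ is finite, hence smooth, on $\R$. Set $h(\lambda):=2M(\lambda)/\lambda^2$ for $\lambda\neq0$ and $h(0):=\Var[Y]$. Since $M(0)=M'(0)=0$, Taylor's formula and differentiation under the integral give
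\begin{equation}\label{eq:h}
h(\lambda)=2\int_0^1(1-t)M''(t\lambda)\,dt,
\qquad
h'(\lambda)=2\int_0^1t(1-t)M'''(t\lambda)\,dt.
\end{equation}
Thus $h$ is smooth. It is non-negative, and positive if $Y$ is not constant. By the definition of a variance proxy,
\[
\sopt=\sup_{\R}h.
\]
We also use the function
\begin{equation}\label{eq:D}
D(\lambda):=\tfrac12\lambda^3h'(\lambda)=\lambda M'(\lambda)-2M(\lambda),
\qquad\text{which satisfies}\qquad D''(\lambda)=\lambda M'''(\lambda).
\end{equation}

AMA state their results in terms of $g(\lambda;s):=\frac12s\lambda^2-M(\lambda)=\frac12\lambda^2(s-h(\lambda))$. For $\lambda\ne0$,
\begin{equation}\label{eq:dict}
g(\lambda;s)=\partial_\lambda g(\lambda;s)=0
\iff h'(\lambda)=0,\ s=h(\lambda)
\iff D(\lambda)=0,\ s=\frac{M'(\lambda)}{\lambda}.
\end{equation}
Their set $\mathcal S_c^*$ consists of the values $s=M'(\lambda)/\lambda$, where $\lambda\neq0$ is a zero of $D$ and a local minimum of $g(\cdot\,;s)$.

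\begin{theorem}[General characterization; AMA, Theorem 2.2]\label{thm:general}
If $M(\lambda)=o(\lambda^2)$ as $\lambda\to\pm\infty$, then
\[
\sopt=\max\{\Var[Y],\ \sup\mathcal S_c^*\}.
\]
\end{theorem}

The proof is essentially that of \citet[Proposition~2.1 and Corollary~2.2]{amn} for bounded variables. Theorem~\ref{thm:general} is not needed in the sequel, where we only use the following lemma. Signs take values in $\{-1,0,1\}$.

\begin{lemma}[At most one critical point]\label{lem:one}
Let $I$ be an open interval whose closure contains $0$. Suppose that, for some $\lambda_0\in\R$, $M'''(\lambda)$ has the sign of $\lambda_0-\lambda$ on $I$. If $h'(\lambda_c)=0$ for some $\lambda_c\in I$, then $h'(\lambda)$ has the sign of $\lambda_c-\lambda$ on $I$ and at each finite non-zero endpoint of $I$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:charac}.

\section{Application to 3-mass distributions}\label{sec:three}

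The map $Y\mapsto aY+c$ multiplies both $\sopt$ and the variance by $a^2$. We may therefore assume that $Y$ takes the values $-1,0,1$ with positive probabilities $p_1,p_3,p_2$ respectively, and that $p_1\le p_2$. Put
\[
q:=\sqrt{p_1p_2},\qquad b:=\tfrac12\ln(p_2/p_1)\ge0,\qquad I:=(-b,+\infty).
\]
With $s_0$ as in \eqref{eq:s0}, we have $\mu=p_2-p_1=bs_0$ and
\[
u(\lambda):=\E[e^{\lambda Y}]=p_3+2q\cosh(\lambda+b),\qquad M(\lambda)=\ln u(\lambda)-bs_0\lambda.
\]

We need two facts about this law. First, the function
\begin{equation}\label{eq:G}
G(\lambda):=\lambda^2\big(h(\lambda)-s_0\big)=2\ln u(\lambda)-s_0\lambda(\lambda+2b)
\end{equation}
is invariant under the reflection $\lambda\mapsto-2b-\lambda$, because both terms on the right are.

Second, $u''=u-p_3$ and $(u')^2=(u-p_3)^2-4q^2$, so that
\begin{equation}\label{eq:third}
M''=\frac{p_3}{u}-\frac{p_3^2-4q^2}{u^2},
\qquad
M'''=\frac{u'}{u^3}\Big[p_3^2-8q^2-2qp_3\cosh(\lambda+b)\Big].
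\end{equation}
On $I$ we have $u'>0$, and the bracket decreases strictly from $(p_3-4q)(p_3+2q)$ to $-\infty$. Hence $M'''(\lambda)$ has the sign of $\lambda_0-\lambda$ on $I$, where
\begin{equation}\label{eq:l0}
\lambda_0:=-b\quad\text{if }p_3\le4q,
\qquad
\lambda_0:=-b+\arcosh\frac{p_3^2-8q^2}{2qp_3}\quad\text{if }p_3>4q.
\end{equation}
So Lemma~\ref{lem:one} applies on $I$ for all values of the masses.

\begin{theorem}[Optimal variance proxy for 3-mass distributions]\label{thm:main}
The function $h$ has at most one critical point in $I$.
\begin{enumerate}
\item[(i)] If it has none, then $\sopt=s_0$.
\item[(ii)] If it has one, $\lambda_c$, then $\sopt=h(\lambda_c)>s_0$.
\end{enumerate}
Case (i) holds whenever $p_3\le4\sqrt{p_1p_2}$. For $p_1\neq p_2$, case (i) holds if and only if
\begin{equation}\label{eq:Delta}
\Delta:=4\ln\big(p_3+2\sqrt{p_1p_2}\big)+(p_2-p_1)\ln\frac{p_2}{p_1}\le0.
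\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:three}. The rest of this section puts the theorem in the forms stated by AMA.

\subsection{Symmetric case}

\begin{corollary}[AMA, Theorem 3.1]\label{cor:sym}
Let $p_1=p_2=p\in(0,\frac12)$. If $p\ge\frac16$, then $\sopt=\Var[Y]=2p$. If $p<\frac16$, the system $g(\lambda;s)=\partial_\lambda g(\lambda;s)=0$ has exactly one solution $(\lambda_c,s)$ with $\lambda_c>0$, and $s=\sopt$. Moreover,
\[
\lambda_c>\arcosh\frac{1-4p-4p^2}{2p(1-2p)},
\qquad
2p<\sopt=\frac{2p\sinh\lambda_c}{\lambda_c(1-2p+2p\cosh\lambda_c)}<\frac{(1-2p)^2}{4(1-4p)}.
\]
\end{corollary}

\begin{proof}
Here $b=0$ and $s_0=2p$, and $p_3\le4q$ means $p\ge\frac16$. This gives the first claim. For $p<\frac16$, the displayed $\arcosh$ is $\lambda_0$, and $h'>0$ on $(0,\lambda_0]$ by \eqref{eq:h}. Thus $\sopt>h(0)=s_0$, so case (ii) holds with $\lambda_c>\lambda_0$. The system and the formula for $\sopt$ come from \eqref{eq:dict}. Finally, $M''$ is a quadratic in $1/u$ with maximum $(1-2p)^2/(4(1-4p))$, reached for at most two values of $\lambda$. By \eqref{eq:h}, $h(\lambda_c)$ is an average of $M''$ over $[0,\lambda_c]$, so it is strictly smaller.
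\end{proof}

\subsection{Asymmetric case}

\subsubsection{Case $p_3\le4\sqrt{p_1p_2}$}

\begin{corollary}[AMA, Theorem 3.2 and Corollary 3.3]\label{cor:small}
If $p_3\le4\sqrt{p_1p_2}$, then $\sopt=s_0$, and $Y$ is strictly sub-Gaussian exactly when $p_1=p_2$.
\end{corollary}

\begin{proof}
Case (i) holds. If $p_1=p_2$, then $s_0=\Var[Y]$. If $p_1<p_2$, then $0\in I$, so $h'(0)\ne0$ and $h(0)<\sopt$.
\end{proof}

\subsubsection{Case $p_3>4\sqrt{p_1p_2}$}

In this regime AMA use the function
\[
F(\lambda):=\lambda u'(\lambda)-2u(\lambda)\ln u(\lambda)+\mu\lambda u(\lambda)=\tfrac12\lambda^3u(\lambda)h'(\lambda).
\]

\begin{corollary}[AMA, Theorem 3.5, with its second clause corrected]\label{cor:large}
Let $p_3>4\sqrt{p_1p_2}$.
\begin{enumerate}
\item[(a)] If $F$ has a positive zero $\lambda_c$, it has no other positive zero, and
\[
\sigma_c^2:=\frac1{\lambda_c}\Big(\frac{u'(\lambda_c)}{u(\lambda_c)}-\mu\Big)
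\qquad\text{satisfies}\qquad
\sopt=\max(s_0,\sigma_c^2)=\sigma_c^2\ge\Var[Y].
\]
\item[(b)] Suppose that $F$ has no positive zero. If $\Delta\le0$, then $\sopt=s_0$. If $\Delta>0$, then $F(\lambda)/\lambda^3$, extended continuously at $0$, has a unique zero $\lambda_c$ in $(-b,0]$, and $\sopt=h(\lambda_c)>s_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The zeros of $F(\lambda)/\lambda^3$ are the critical points of $h$. In (a), $\sigma_c^2=h(\lambda_c)$ by \eqref{eq:dict}. In (b), $p_1\ne p_2$ by Corollary~\ref{cor:sym}. Both parts now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[The correction is necessary]\label{rem:counter}
AMA assert that $\sopt=s_0$ whenever $F$ has no positive zero. Take $(p_1,p_2,p_3)=(0.01,\,0.5,\,0.49)$, so that $p_3^2=0.2401>0.08=16p_1p_2$. At $\lambda=0$ the bracket in \eqref{eq:third} equals $0.2401-0.04-0.2499<0$. Hence $M'''$ is negative on $(0,+\infty)$, and by \eqref{eq:h} so are $h'$ and $F$. However,
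\[
s_0=\frac{0.98}{\ln50}<0.26<0.2699=\Var[Y],
\]
so $s_0$ is not a variance proxy. The error can be traced to Lemma~3.4 of AMA, which says that both real zeros of the bracket are positive. These zeros are in fact symmetric about $-b\le0$.
\end{remark}

\begin{remark}[Schlemm's question]
Let $Y+1$ be a sum of independent Bernoulli variables with parameters $\alpha,\beta\in(0,1)$, so that the outer masses are $(1-\alpha)(1-\beta)$ and $\alpha\beta$. Problem~2 of \citet{schlemm} asks for which $(\alpha,\beta)$ the number $s_0$ is a variance proxy. For $\alpha+\beta\ne1$, condition \eqref{eq:Delta} gives the answer
\[
8\ln\Big(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\Big)+(1-\alpha-\beta)\ln\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\le0.
\]
For $\alpha+\beta=1$, the answer is $\alpha\beta\ge\frac16$, by Corollary~\ref{cor:sym}.
\end{remark}

\section{The discrete uniform distribution}\label{sec:uniform}

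\begin{theorem}[AMA, Theorem 4.1]\label{thm:uniform}
The uniform law on $N\ge2$ points in arithmetic progression with step $a\ne0$ is strictly sub-Gaussian, with $\sopt=a^2(N^2-1)/12$.
\end{theorem}

This is an instance of the product argument of \citet{newman} for moment-generating functions with only imaginary zeros; see also \citet{bcg}. We write it out in Appendix~\ref{app:uniform} for completeness.

\section{Discussion}

The proof is short because the real line is cut at $-b$, the axis of symmetry of the moment-generating function, and not at $0$. To the right of $-b$, the function $M'''$ changes sign at most once, whatever the masses. The part to the left contributes only the candidate $s_0$.

The alternative (i)--(ii) of Theorem~\ref{thm:main} uses nothing else about the law except boundedness. It therefore holds for every exponential tilt of a bounded symmetric law for which $M'''$ has the same sign pattern. Three atoms that are not equally spaced have no such symmetry, and our argument does not cover them.

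\appendix

\section{Proofs for Section~\ref{sec:charac}}\label{app:charac}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The variance is $h(0)$, and each element of $\mathcal S_c^*$ is a value of $h$ by \eqref{eq:dict}. So all these numbers are at most $\sopt$. Conversely, $h$ is continuous, non-negative and tends to $0$ at $\pm\infty$, so $\sopt=h(\lambda_*)$ for some $\lambda_*$. If $\lambda_*=0$, then $\sopt=\Var[Y]$. Otherwise, the function $g(\lambda;\sopt)=\frac12\lambda^2(\sopt-h(\lambda))$ is non-negative and vanishes at $\lambda_*$. Thus $\lambda_*$ is a minimum of it, and $\sopt\in\mathcal S_c^*$ by \eqref{eq:dict}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $J$ be $I$ together with its finite non-zero endpoints. Then $t\lambda\in I$ for $\lambda\in J$ and $0<t<1$. Replacing $Y,I,\lambda_0,\lambda_c$ by their opposites if necessary, we may assume $\lambda_0\ge0$.

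If $\lambda_0=0$, then \eqref{eq:h} shows that $h'(\lambda)$ has the sign of $-\lambda$ on $J$. So $\lambda_c=0$ and the claim holds.

If $\lambda_0>0$, then \eqref{eq:h} shows that $h'>0$ on $J\cap(-\infty,\lambda_0]$. Hence $\lambda_c>\lambda_0$, so $\lambda_0\in I$ and $D(\lambda_0)>0=D(\lambda_c)$. On $J\cap[\lambda_0,+\infty)$, the function $D$ is concave and has the sign of $h'$, by \eqref{eq:D}. By concavity, it is positive there to the left of $\lambda_c$ and negative to the right.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to $I$.} The symmetry of \eqref{eq:G} gives $G(-2b)=G(0)=0$ and $G'(-b)=0$. For $b>0$, these equations read
\begin{equation}\label{eq:endpoint}
h(-2b)=s_0,\qquad h(-b)=s_0+\tfrac b2\,h'(-b).
\end{equation}
For $b=0$, both identities in \eqref{eq:endpoint} hold as well, since $h(0)=\Var[Y]=s_0$.

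Let $s:=\max(s_0,\sup_Ih)$. The mirror image $\tilde\lambda=-2b-\lambda$ of a point $\lambda<-b$ lies in $I$ and satisfies $|\tilde\lambda|\le|\lambda|$. Therefore
\[
\lambda^2\big(h(\lambda)-s_0\big)=\tilde\lambda^2\big(h(\tilde\lambda)-s_0\big)\le\tilde\lambda^2(s-s_0)\le\lambda^2(s-s_0).
\]
So $h\le s$ on both sides of $-b$, and by continuity on $\R$. Since $s_0$ is a value of $h$, we obtain
\begin{equation}\label{eq:reduction}
\sopt=\max\Big(s_0,\ \sup_Ih\Big).
\end{equation}

\emph{Case (i).} Suppose that $h$ has no critical point in $I$. Then $h$ is monotone on $I$. It is positive and tends to $0$ at $+\infty$, because $M(\lambda)\le2|\lambda|$, so it is decreasing. Thus $h'(-b)\le0$, and \eqref{eq:endpoint} gives $\sup_Ih=h(-b)\le s_0$. By \eqref{eq:reduction}, $\sopt=s_0$.

\emph{Case (ii).} Suppose that $\lambda_c\in I$ is a critical point. By \eqref{eq:l0} and Lemma~\ref{lem:one}, it is the only one, $\sup_Ih=h(\lambda_c)>h(-b)$, and $h'(-b)>0$ if $b>0$. Then \eqref{eq:endpoint} gives $h(-b)\ge s_0$, with strict inequality if $b>0$. By \eqref{eq:reduction}, $\sopt=h(\lambda_c)>s_0$.

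\emph{Which case occurs.} If $p_3\le4q$, then $M'''<0$ on $I$, so $h'<0$ on $I$ by \eqref{eq:h} and case (i) holds. If $b>0$, we have seen that $h(-b)\le s_0$ in case (i) and $h(-b)>s_0$ in case (ii). This is criterion \eqref{eq:Delta}, since by \eqref{eq:G}
\[
2b^2\big(h(-b)-s_0\big)=4\ln(p_3+2q)+2b\mu=\Delta.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:uniform}}\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We may take $Y$ uniform on $\{1,\dots,N\}$, with variance $(N^2-1)/12$. For $\lambda\ne0$, put $x_k:=\lambda^2/(2\pi k)^2$, so that $\sum_{k\ge1}x_k=\lambda^2/24$. Summing a geometric series and using Euler's product $\sinh z=z\prod_{k\ge1}(1+z^2/(\pi k)^2)$, we get
\[
\E[e^{\lambda(Y-\mu)}]=\frac{\sinh(N\lambda/2)}{N\sinh(\lambda/2)}
=\prod_{k\ge1}\frac{1+N^2x_k}{1+x_k}
\le\prod_{k\ge1}\big(1+(N^2-1)x_k\big)
\le e^{(N^2-1)\lambda^2/24}.
\]
Hence $\sopt\le\Var[Y]=h(0)\le\sopt$.
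\end{proof}

\end{document}
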